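# The Typical Threshold Order on an Arbitrary Set of Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree of surface needed to separate a typical two-colouring of a set of points is known when the points are generic and when they form the Boolean cube. We ask what it is for an arbitrary set $X$ of $N$ points in $\mathbf R^n$. Let $\rho$ be the least $m$ such that $X$ is the union of two sets, each shattered by surfaces of degree at most $m$. We show that almost every dichotomy of $X$ has threshold order $\rho+O(\sqrt{\rho\log N})$, with an absolute constant and no hypothesis on $X$. In every fixed dimension the typical order is therefore asymptotic to $\rho$, however the points are placed. For an arbitrary subset of $\{0,1\}^n$, the error is only $O(\log\log N)$. Both error terms are best possible up to constant factors. As applications, we find the typical threshold order on grids, on the middle layer of the cube and on the symmetric group.

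## 1 Introduction

A *dichotomy* of a finite set $X\subseteq\mathbf R^n$ is a function $f:X\to\{0,1\}$. Its *threshold order*, $\operatorname{ord}(f)$, is the least $m\ge0$ such that some real polynomial of degree at most $m$ is positive at precisely those points of $X$ where $f=1$.

The order of a typical dichotomy is well understood in two cases. For generic points, Cover's theorem [6] shows that degree $m$ begins to suffice when the number $\binom{n+m}{m}$ of coefficients passes $|X|/2$. For the cube $\{0,1\}^n$, Anthony [1] replaced this number by $\sum_{i\le m}\binom ni$. He deduced, as did Alon independently, that almost every Boolean function has order at least $\lfloor n/2\rfloor$, which is part of a conjecture of Wang and Williams [20]. O'Donnell and Servedio [16] gave the upper bound $n/2+O(\sqrt{n\log n})$, and Anthony [2] has recently improved it to $\lceil n/2\rceil$. For the related problem of counting dichotomies of low order, see Baldi and Vershynin [5].

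It is also shown in [1] that the two numbers above are the Vapnik-Chervonenkis dimensions of the degree-$m$ classifiers on real and on Boolean inputs. In both cases, then, the typical order is the degree at which the VC dimension reaches half the number of points. This suggests a question which we have not seen raised: *do VC dimensions determine the typical threshold order on every finite set of points?*

There are two difficulties. First, subsets matter. If half of $N$ points in the plane are generic and half are collinear, the VC dimension reaches $N/2$ by degree about $\sqrt N$, yet the collinear points typically need degree about $N/4$. We therefore let $\rho$ be the least degree at which the VC dimension on *every* $Y\subseteq X$ is at least $|Y|/2$. Secondly, for a general vector space of functions even this condition is far too weak. Take $N/3$ triples of collinear points, and allow a separate affine function on each triple. The dimension on any $Y$ is at least $2|Y|/3$, but only a proportion $(3/4)^{N/3}$ of the dichotomies is realised.

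We show that for polynomials the answer is nevertheless yes, provided $\log N=o(\rho)$. This proviso is automatic in fixed dimension and cannot be dropped in general. More precisely, on any set of $N$ points almost every dichotomy has order $\rho+O(\sqrt{\rho\log N})$ (Theorem 10). On any subset of the cube for which $\rho$ is large, almost every dichotomy satisfies

$$\rho-1\le\operatorname{ord}(f)\le\rho+\lceil2\log_2\log_2N\rceil$$

(Theorem 11). For the full cube this improves on [16] but is weaker than [2].

The proof in [2] passes to Reed–Muller codes, whose analysis rests on their symmetry or their recursive structure [12, 10]. An arbitrary set has neither. We retain from [2] the reduction to linear independence of a random subset, and from coding theory the area identity [3, 12]. In place of symmetry we use multiplication of polynomials, in two ways. It forces the VC dimension to grow at a definite rate (Section 3), and it lets us dispose of a few troublesome points at a small cost in degree (Section 4). A related idea, the comparison of Reed–Muller codes with nearby parameters, appears in the work of Reeves and Pfister [18].

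## 2 Definitions and Notation

Throughout, $X$ is a set of $N\ge2$ points in $\mathbf R^n$, and $f$ is a uniformly random dichotomy of $X$. The letters $j,m,s,t$ denote non-negative integers. Implied constants are absolute unless we say otherwise.

For $Y\subseteq X$, let $V_m(Y)\subseteq\mathbf R^Y$ consist of the restrictions to $Y$ of polynomials of degree at most $m$. Put $H_m(Y)=\dim V_m(Y)$, with $H_m(\emptyset)=0$. Equivalently, $H_m(Y)$ is the rank of the *extended vectors* of the points of $Y$, which list the values of the monomials of degree at most $m$. It is also the VC dimension of the degree-$m$ classifiers on $Y$ [1, Section 4]. Accordingly, we call $Y$ *$m$-shattered* if $H_m(Y)=|Y|$.

The following fact is standard; see [15], for example.

**Lemma 1** *Let $Y$ be a non-empty subset of a product $A_1\times\dots\times A_n$ of finite sets of reals. There is a set $\Delta$ of $|Y|$ monomials, closed under taking divisors and with every exponent of $x_i$ less than $|A_i|$, such that for all $m$ exactly $H_m(Y)$ members of $\Delta$ have degree at most $m$. Consequently, every set of at most $j+1$ points is $j$-shattered, and so is every subset of $\{0,1\}^n$ with fewer than $2^{j+1}$ points.*

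**Proof:** Order the monomials by degree, breaking ties lexicographically. Discard each one which is, on $Y$, a linear combination of earlier ones, and let $\Delta$ be the rest. The members of $\Delta$ of degree at most $m$ form a basis of $V_m(Y)$, and $|\Delta|=|Y|$ because every function on $Y$ is a polynomial. Multiplication preserves the ordering, so multiples of discarded monomials are discarded. The monomial $x_i^{|A_i|}$ is discarded because $\prod_{a\in A_i}(x_i-a)$ vanishes on $Y$. Finally, a monomial of degree greater than $j$ has at least $j+2$ divisors, and at least $2^{j+1}$ if it is square-free. $\square$

Define

$$\theta_m=\min_{\emptyset\ne Y\subseteq X}\frac{H_m(Y)}{|Y|},\qquad \rho=\min\{m:\theta_m\ge1/2\},\qquad r=\min\{m:\theta_m=1\}.$$

We write $\rho(X)$ and $r(X)$ when the set needs naming. Thus $r\ge1$ is the least degree at which $X$ is shattered, and every dichotomy has order at most $r$. If $X\subseteq\{0,1\}^n$, Lemma 1 gives $r\le\log_2N$.

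A theorem of Horn [11] states that a finite family of vectors splits into two linearly independent families if and only if each subfamily has rank at least half its size. Hence $\rho$ is also the least $m$ for which $X$ is the union of two $m$-shattered sets.

**Lemma 2** *We have $\rho\le r\le2\rho+1$.*

**Proof:** The first inequality is clear. Partition $X$ into $\rho$-shattered sets $A$ and $B$, and let $x\in A$. Choose an affine function $\ell$ which vanishes at $x$ and nowhere on $B$. There are polynomials $p,p'$ of degree at most $\rho$ such that $p=1/\ell$ on $B$ and $p'$ agrees on $A$ with the indicator of $x$. Then $(1-\ell p)p'$ is the indicator of $x$ on all of $X$. Points of $B$ are treated in the same way. $\square$

## 3 Growth of the Vapnik-Chervonenkis Dimension

In this section we show that $\theta_m$ cannot stay near $1/2$ for many consecutive degrees, whatever the value of $n$. For subspaces $U,W$ of $\mathbf R^Y$, let $UW$ be the span of the pointwise products $uw$ with $u\in U$ and $w\in W$.

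We need a linear form of Plünnecke's inequality. Such forms are due to Lecouvey [13], and the proof below is the argument of Petridis [17].

**Lemma 3** *Write $V_j=V_j(Y)$, and let $U$ be a non-zero subspace of $\mathbf R^Y$ with $\dim V_1U\le K\dim U$. Then $U$ has a non-zero subspace $W$ such that $\dim V_{j+1}W\le K\dim V_jW$ for all $j$.*

**Proof:** Choose a non-zero subspace $W\subseteq U$ minimising $K_0=\dim V_1W/\dim W$. Then $K_0\le K$, and $\dim V_1W'\ge K_0\dim W'$ for every subspace $W'\subseteq W$.

Since $V_j$ contains the constants, it is spanned by functions $c_1,\dots,c_k$ with no zeros on $Y$. Multiplication by each $c_i$ is invertible. Put $C_0=0$ and

$$C_i=C_{i-1}+c_iW,\qquad W_i=\{w\in W:c_iw\in C_{i-1}\}.$$

Then $\dim C_i-\dim C_{i-1}=\dim W-\dim W_i$. Also $V_1C_i=V_1C_{i-1}+c_iV_1W$, and both summands contain $c_iV_1W_i$. Therefore

$$\dim V_1C_i-\dim V_1C_{i-1}\le\dim V_1W-\dim V_1W_i\le K_0(\dim C_i-\dim C_{i-1}).$$

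Sum over $i$, noting that $C_k=V_jW$ and $V_1V_j=V_{j+1}$. $\square$

**Theorem 4** *For every $m$, we have $\theta_{m+1}\ge\theta_m^{\,1-1/r}$.*

**Proof:** Choose a non-empty $Y$ with $H_{m+1}(Y)=\theta_{m+1}|Y|$, and write $V_j=V_j(Y)$. Since $H_m(Y)\ge\theta_m|Y|$, Lemma 3 applies to $U=V_m$ with $K=\theta_{m+1}/\theta_m$. Let $W$ be the resulting subspace, and let $Z\ne\emptyset$ be the set of points at which some member of $W$ is non-zero.

As $V_r=\mathbf R^Y$, the space $V_rW$ consists of all functions supported in $Z$. Hence

$$|Z|=\dim V_rW\le K^{r-1}\dim V_1W.$$

On the other hand, $V_1W$ lies in the kernel of the restriction map from $V_{m+1}(Y)$ onto $V_{m+1}(Y\setminus Z)$. By the choice of $Y$,

$$\dim V_1W\le H_{m+1}(Y)-H_{m+1}(Y\setminus Z)\le\theta_{m+1}|Z|.$$

Thus $1\le K^{r-1}\theta_{m+1}=\theta_{m+1}^{\,r}/\theta_m^{\,r-1}$. $\square$

**Corollary 5** *We have*

$$\theta_{\rho+s}\ge\frac12+\frac{s}{4r}\quad(s\le r),\qquad\theta_{\rho-1-s}\le\frac12-\frac{s}{4r}\quad(s\le\rho-1).$$

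**Proof:** Put $u_m=\log_2(1/\theta_m)$ and $z=s/r\in[0,1]$. Theorem 4 gives $u_{m+1}\le e^{-1/r}u_m$.

Since $u_\rho\le1$, we have $2\theta_{\rho+s}\ge2^{1-e^{-z}}$. The right side is concave on $[0,1]$, equals $1$ at $z=0$, and exceeds $3/2$ at $z=1$. It is therefore at least $1+z/2$.

Since $u_{\rho-1}>1$, we have $u_{\rho-1-s}\ge e^z\ge1+z$. Hence $2\theta_{\rho-1-s}\le2^{-z}\le1-z/2$. $\square$

## 4 Shattering a Random Subset

We next show that if $\theta_m>1/2$, then a random half of $X$ is usually shattered at a slightly higher degree.

Write $\Pr_q$ and $\mathbf E_q$ for probability and expectation when a subset $T$ of a given finite set includes each element independently with probability $q$. We shall use Harris's inequality [9]: under a product measure on a product of finite chains, two increasing functions have non-negative covariance, as do two decreasing functions. The next lemma is a version of an argument from percolation theory; compare [8, Section 2.5].

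**Lemma 6** *Suppose that $F(T)\le F(T\cup\{y\})\le F(T)+1$ for all $T$ and $y$. Let $\lambda\ge0$ and $q=e^\lambda/(1+e^\lambda)$. Then, for $g\ge0$,*

$$\Pr\nolimits_{1/2}(F\ge g)\,\Pr\nolimits_q(F=0)\le e^{-\lambda g}.$$

**Proof:** Both $F(T)$ and $|T|-F(T)$ are increasing, so

$$\mathbf E_{1/2}\,e^{\lambda F}\cdot\mathbf E_{1/2}\,e^{\lambda(|T|-F)}\le\mathbf E_{1/2}\,e^{\lambda|T|}.$$

The measure $\Pr_q$ gives $T$ a weight proportional to $e^{\lambda|T|}$. Dividing by the right side therefore gives $\mathbf E_{1/2}\,e^{\lambda F}\cdot\mathbf E_q\,e^{-\lambda F}\le1$. The first factor is at least $e^{\lambda g}\Pr_{1/2}(F\ge g)$, and the second is at least $\Pr_q(F=0)$. $\square$

Say that $T$ *forces $x$ in degree $m$* if every polynomial of degree at most $m$ which vanishes on $T$ also vanishes at $x$. Then $H_m(T\cup\{x\})-H_m(T)$ is $0$ if $T$ forces $x$, and $1$ otherwise. The empty set forces no point.

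**Theorem 7** *Let $g$ be a positive integer such that every subset of $X$ with at most $g$ points is $j$-shattered. If $S$ is a uniformly random subset of $X$, then, for every $m$,*

$$\Pr\big(S\text{ is not }(m+j)\text{-shattered}\big)\le\frac{eN}{2}\exp\big(-4g(\theta_m-1/2)\big).$$

**Proof:** For $Y\subseteq X$, let $\beta(Y)$ be the probability that $S\cap Y$ is not $(m+j)$-shattered. Put $\alpha=2\beta(X)/N$. We may assume that $\alpha>0$.

We first find a subset in which every point has some chance of being forced. Let $Y$ be minimal among the non-empty sets with $\beta(Y)\ge\alpha|Y|/2$; the set $X$ is one such set. By minimality, and because $\beta(\emptyset)=0$, every $x\in Y$ satisfies

$$\beta(Y)-\beta(Y\setminus\{x\})\ge\alpha/2.$$

Put $T=S\cap(Y\setminus\{x\})$. The left side is the probability that $T$ is $(m+j)$-shattered while $S\cap Y$ is not. In that event, $x\in S$ and $T$ forces $x$ in degree $m+j$. As the event $x\in S$ is independent of $T$,

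$$\Pr\nolimits_{1/2}(T\text{ forces }x\text{ in degree }m+j)\ge\alpha.\tag{1}$$

In particular, $\alpha\le1$.

For $T\subseteq Y\setminus\{x\}$, let $F_x(T)$ be the least size of a set $D\subseteq T$ such that $T\setminus D$ does not force $x$ in degree $m$. Adding a point to $T$ increases $F_x$ by $0$ or $1$.

Suppose that $F_x(T)<g$, and take a corresponding $D$. Some polynomial of degree at most $m$ vanishes on $T\setminus D$ but not at $x$. Since $D\cup\{x\}$ is $j$-shattered, some polynomial of degree at most $j$ vanishes on $D$ but not at $x$. Their product shows that $T$ does not force $x$ in degree $m+j$. It follows from (1) that $\Pr_{1/2}(F_x\ge g)\ge\alpha$. By Lemma 6,

$$\Pr\nolimits_q(F_x=0)\le\min\{1,e^{-\lambda g}/\alpha\}\qquad\text{for }q=\frac{e^\lambda}{1+e^\lambda},\ \lambda\ge0.\tag{2}$$

Now give the points of $Y$ independent uniform arrival times in $[0,1]$. Exactly $H_m(Y)$ points are not forced in degree $m$ by their predecessors. Conditioning on the arrival time of each point gives the area identity

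$$H_m(Y)=\sum_{x\in Y}\int_0^1\Pr\nolimits_q(F_x=0)\,dq.$$

Bound the integrand by $1$ for $q\le1/2$ and by (2) for $q\ge1/2$. Since $dq/d\lambda=q(1-q)\le1/4$,

$$\theta_m\le\frac{H_m(Y)}{|Y|}\le\frac12+\frac14\int_0^\infty\min\{1,e^{-\lambda g}/\alpha\}\,d\lambda=\frac12+\frac{1+\ln(1/\alpha)}{4g}.$$

Thus $\alpha\le e\exp(-4g(\theta_m-1/2))$, as required. $\square$

## 5 Representational Power on an Arbitrary Domain

We pass from subsets to dichotomies by two classical counting results. Part (i) of the next lemma is the method of [1]. Part (ii) is the argument used for the cube in [2, Lemma 2].

**Lemma 8** (i) *If $\emptyset\ne Y\subseteq X$ and $H_m(Y)=\theta|Y|$ with $\theta\le1/2$, then*

$$\Pr(\operatorname{ord}(f)\le m)\le\exp\big(-2|Y|(1/2-\theta)^2\big).$$

(ii) *If $S$ is a uniformly random subset of $X$, then*

$$\Pr(\operatorname{ord}(f)>m)\le2\Pr(S\text{ is not }m\text{-shattered}).$$

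**Proof:** After subtracting a small constant, a polynomial representing a dichotomy of $Y$ has no zero on $Y$. So the dichotomies of $Y$ of order at most $m$ correspond to the regions into which the hyperplanes $\{p:p(y)=0\}$, for $y\in Y$, divide $V_m(Y)$.

For (i), put $M=|Y|$ and $d=H_m(Y)$. By the function-counting theorem [6], there are at most $2\sum_{i<d}\binom{M-1}{i}\le\sum_{i\le d}\binom Mi$ regions. The restriction of $f$ to $Y$ is uniformly distributed, so Hoeffding's inequality gives the result.

For (ii), the formula of Winder [21] (see also [22]) says that the number of regions for $X$ is $\sum_{S\subseteq X}(-1)^{|S|-H_m(S)}$. Dividing by $2^N$, we find that $\Pr(\operatorname{ord}(f)>m)$ is twice the probability that $|S|-H_m(S)$ is odd. A set for which this number is odd is not $m$-shattered. $\square$

**Proposition 9** (i) *If $s\le\rho-1$ and $Y$ attains the minimum defining $\theta_{\rho-1-s}$, then*

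$$\Pr(\operatorname{ord}(f)<\rho-s)\le\exp\big(-|Y|s^2/(8r^2)\big).$$

(ii) *If $s\le r$, and $g$ and $j$ are as in Theorem 7, then*

$$\Pr(\operatorname{ord}(f)>\rho+s+j)\le eN\exp(-gs/r).$$

**Proof:** For (i), combine Lemma 8(i) with Corollary 5. For (ii), combine Lemma 8(ii) in degree $\rho+s+j$, Theorem 7 with $m=\rho+s$, and Corollary 5. $\square$

We can now prove the main results. Recall that $\rho\le r\le2\rho+1$.

**Theorem 10** *For every set $X$ of $N\ge2$ points in $\mathbf R^n$, and every $t$,*

$$\Pr(\operatorname{ord}(f)<\rho-t)\le\exp\Big(-\frac{t^2}{64r}\Big),\qquad\Pr(\operatorname{ord}(f)>\rho+t)\le eN\exp\Big(-\frac{t^2}{4r}\Big).$$

**Proof:** Put $s=\lceil t/2\rceil$. For the first bound we may assume that $t\le\rho-1$, so that $s\le\rho/2$. Let $m=\rho-1-s$, and let $Y$ attain $\theta_m<1/2$. Since $Y$ is not $m$-shattered, Lemma 1 shows that it has more than $m+1$ points and that $H_m(Y)\ge m+1$. Hence

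$$|Y|\ge2H_m(Y)+1\ge2(\rho-s)+1\ge\rho+1\ge r/2.$$

Since $t/2\le s\le t$, Proposition 9(i) gives the bound.

For the second bound we may assume that $t\le r$. By Lemma 1, Proposition 9(ii) applies with $j=\lfloor t/2\rfloor$ and $g=j+1$. Here $s+j=t$ and $gs\ge t^2/4$. $\square$

**Theorem 11** *If $X\subseteq\{0,1\}^n$ and $t\ge1$, then*

$$\Pr(\operatorname{ord}(f)<\rho-1)\le\exp\Big(-\frac{2^\rho}{16r^2}\Big),\qquad\Pr(\operatorname{ord}(f)>\rho+t)\le eN\exp\Big(-\frac{2^t-1}{r}\Big).$$

**Proof:** Take $s=1$ in Proposition 9. For the first bound we may assume that $\rho\ge2$. A set attaining $\theta_{\rho-2}$ is not $(\rho-2)$-shattered, so it has at least $2^{\rho-1}$ points by Lemma 1. For the second bound, Lemma 1 allows $j=t-1$ and $g=2^t-1$. $\square$

**Corollary 12** *Along any sequence of sets with $N\to\infty$, the following hold with probability tending to $1$.*

(a) *We have $\operatorname{ord}(f)=\rho+O(\sqrt{\rho\ln N})$. If $n$ is fixed, then $\rho\to\infty$ and the error is $O(\sqrt{n\rho\ln\rho})=o(\rho)$.*

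(b) *If $X\subseteq\{0,1\}^n$, then $\operatorname{ord}(f)=\rho+O(\log\log N)$. If also $\rho\to\infty$, then*

$$\rho-1\le\operatorname{ord}(f)\le\rho+\lceil2\log_2\log_2N\rceil.$$

**Proof:** For (a), take $t=\lceil\sqrt{8r\ln N}\rceil$ in Theorem 10. The two probabilities are at most $N^{-1/8}$ and $e/N$. For $N\ge3$ we have $\rho\ge1$, and so $r\le3\rho$. The statement about fixed $n$ follows from $N\le2H_\rho(X)\le2(\rho+1)^n$.

For (b), take $t=\lceil2\log_2\log_2N\rceil$ in Theorem 11. Since $1\le r\le\log_2N$, we have $(2^t-1)/r\ge\log_2N-1$. The upper tail is therefore at most $e^2N^{1-1/\ln2}$, which tends to $0$. The lower tail tends to $0$ when $\rho\to\infty$. For sets with $\rho\le\log_2\log_2N$, the lower estimate in the first assertion is trivial. $\square$

## 6 Particular Domains

For many sets the minimum defining $\theta_m$ is attained by $X$ itself, so that $\rho$ can be read off from a single sequence of VC dimensions. For products this was shown by Nie and Wang [15].

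**Proposition 13** *Suppose that $X$ is a product $A_1\times\dots\times A_n$, or that a group of invertible affine maps permutes $X$ transitively. Then $\theta_m=H_m(X)/N$.*

**Proof:** Let $\emptyset\ne Y\subseteq X$. We must show that $H_m(Y)\ge|Y|H_m(X)/N$.

In the first case, identify monomials with their exponent vectors in the box $\prod_i\{0,\dots,|A_i|-1\}$. The set $\Delta$ given by Lemma 1 for $Y$ is a down-set of size $|Y|$. The vectors with sum at most $m$ form a down-set of size $H_m(X)$, by Lemma 1 applied to $X$. These two sets meet in $H_m(Y)$ elements, so Harris's inequality gives the claim.

In the second case, take an $m$-shattered subset of $X$ of size $H_m(X)$. All its images under the group are $m$-shattered, and on average they meet $Y$ in $|Y|H_m(X)/N$ points. $\square$

**Corollary 14** *As the size of the domain tends to infinity, almost every dichotomy has the following threshold order.*

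(a) *On $A_1\times\dots\times A_n$, it is $R/2+O(\sqrt{R\ln N})$, where $R=\sum_i(|A_i|-1)$.*

(b) *On the points of $\{0,1\}^{2k}$ with exactly $k$ ones, it is $k-\sqrt{k\ln2}+O(\log k)$.*

(c) *On the $k\times k$ permutation matrices, it is $k-2\sqrt k-(\mu+o(1))k^{1/6}$, where $\mu$ is the median of the GUE Tracy–Widom distribution.*

**Proof:** By Corollary 12 it suffices to compute $\rho$, and Proposition 13 applies in each case.

In (a), the sums of the exponent vectors in the box take every value from $0$ to $R$ and are symmetrically distributed about $R/2$. Hence $\rho=\lfloor R/2\rfloor$.

In (b), let $m\le k$. On this domain, a square-free monomial of degree less than $m$ is a constant multiple of the sum of those of degree $m$ which it divides. Those of degree $m$ are independent, by Gottlieb's theorem that the inclusion matrix of $m$-sets against $k$-sets has full rank [7]. So $H_m(X)=\binom{2k}{m}$. For integers $0\le u\le k/2$,

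$$\binom{2k}{k\pm u}\Big/\binom{2k}{k}=\prod_{i=1}^u\Big(1-\frac{u}{k+i}\Big)=\exp\big(-u^2/k+O(u^3/k^2)\big).\tag{3}$$

It follows that $\rho=k-\sqrt{k\ln2}+O(1)$.

In (c), $H_m(X)$ is the number of permutations with an increasing subsequence of length at least $k-m$; see Rhoades [19]. Thus $k-\rho$ is a median of the length $L_k$ of the longest increasing subsequence of a random permutation. Baik, Deift and Johansson [4] proved that $(L_k-2\sqrt k)/k^{1/6}$ converges in distribution to the GUE Tracy–Widom law, whose distribution function is continuous and strictly increasing. This gives the stated value for $\rho$. The error in Corollary 12(b) is $O(\log k)=o(k^{1/6})$. $\square$

For example, a typical colouring of a $q\times q$ grid needs a curve of degree $q+O(\sqrt{q\ln q})$, however the rows and columns are spaced.

Finally, we show that the error terms in Corollary 12 cannot be improved.

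**Proposition 15** *There is a constant $c>0$ such that, in each case below, some sequence of sets with $\rho\to\infty$ has the stated properties, the inequality for $\operatorname{ord}(f)$ holding with probability tending to $1$.*

(a) *$X\subseteq\mathbf R^2$ and $\operatorname{ord}(f)\ge\rho+c\sqrt{\rho\ln N}$. If the dimension is unrestricted, the same inequality can be achieved with $\ln N$ of any order of magnitude between $\ln\rho$ and $\rho$.*

(b) *$\ln N=O(\rho)$ and $\operatorname{ord}(f)\ge2\rho-2$.*

(c) *$X\subseteq\{0,1\}^n$ and $\operatorname{ord}(f)\ge\rho+\frac12\log_2\log_2N-2$.*

**Proof:** We take $X=I\times Z$, where $|I|=M$. The restrictions of $f$ to the $M$ copies of $Z$ are independent, and $\operatorname{ord}(f)$ is at least the order of each. If $Y\subseteq X$ has fibres $Y_i\subseteq Z$, then multiplying by the indicators of the points of $I$ gives $H_{m+r(I)}(Y)\ge\sum_iH_m(Y_i)$. Hence

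$$\rho(Z)\le\rho(X)\le\rho(Z)+r(I).$$

If $I$ consists of the unit vectors of $\mathbf R^M$, then $r(I)=1$. If $I=\{1,\dots,M\}\subseteq\mathbf R$, then $r(I)=M-1$.

For (a) and (b), let $Z=\{0,1,\dots,2k\}$, so that $\rho(Z)=k$. The order of a dichotomy of $Z$ is its number of changes of value, which is a binomial variable $B$ with parameters $2k$ and $1/2$. The product in (3), together with $\binom{2k}{k}\ge4^k/(2\sqrt k)$, gives

$$\Pr(B=k+u)\ge\frac{e^{-2u^2/k}}{2\sqrt k}\qquad(0\le u\le k/2).$$

Let $\sqrt k\le M\le e^k$ and $t=\lfloor\frac14\sqrt{k\ln M}\rfloor$. For large $k$ we have $\sqrt k\le t\le k/4$. Summing over $t\le u\le2t$ gives

$$\Pr(B\ge k+t)\ge\tfrac12e^{-8t^2/k}\ge\tfrac12M^{-1/2}.$$

So $\operatorname{ord}(f)\ge k+t$ with probability at least $1-e^{-\sqrt M/2}$. Also $M\le N\le3M^3$. The planar case of (a) follows on taking $I=\{1,\dots,M\}$ with $M=\lceil\sqrt k\rceil$, for then $r(I)=o(t)$. The rest of (a) follows on taking unit vectors.

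For (b), take $M=k4^k$ unit vectors. With probability at least $1-e^{-k}$, some copy of $Z$ is coloured alternately, and then $\operatorname{ord}(f)\ge2k\ge2\rho-2$.

For (c), take $Z=\{0,1\}^k$ and $M=k2^{2^k}$ unit vectors. Then $\rho\le k/2+1$ and $\log_2\log_2N=k+o(1)$. With probability at least $1-e^{-k}$, some copy of $Z$ carries the parity function, which has order $k$ [14]. $\square$

## 7 Conclusions and Further Work

We have shown that the rule of two points per degree of freedom holds for polynomial surfaces without general position or symmetry, provided that it is applied to every subset of the data. The degree needed for *every* dichotomy is the least at which $X$ is shattered. The degree needed for *almost every* dichotomy is, up to an error whose worst-case order we have determined, the least at which $X$ is a union of two shattered sets.

The examples in Proposition 15 consist of many separate pieces, and the error should be much smaller on more homogeneous domains. On the cube it is at most $1$, by [2]. We do not know whether it is bounded on the square grid, on the middle layer of the cube or on the symmetric group. Nor do we know whether it is bounded on every subset of $\{0,1\}^n$ of size at least $2^{\varepsilon n}$, for fixed $\varepsilon>0$.

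## References

[1] M. Anthony, Classification by polynomial surfaces, *Discrete Applied Mathematics* 61, 1995: 91–103.

[2] M. Anthony, Almost every Boolean function has central threshold degree, arXiv:2610.15057, 2026.

[3] A. Ashikhmin, G. Kramer and S. ten Brink, Extrinsic information transfer functions: model and erasure channel properties, *IEEE Trans. Information Theory* 50, 2004: 2657–2673.

[4] J. Baik, P. Deift and K. Johansson, On the distribution of the length of the longest increasing subsequence of random permutations, *J. Amer. Math. Soc.* 12, 1999: 1119–1178.

[5] P. Baldi and R. Vershynin, Polynomial threshold functions, hyperplane arrangements, and random tensors, *SIAM J. Mathematics of Data Science* 1, 2019: 699–729.

[6] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electronic Computers* 14, 1965: 326–334.

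[7] D.H. Gottlieb, A certain class of incidence matrices, *Proc. Amer. Math. Soc.* 17, 1966: 1233–1237.

[8] G. Grimmett, *The Random-Cluster Model*, Springer, Berlin, 2006.

[9] T.E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* 56, 1960: 13–20.

[10] H. Hassani, S. Kudekar, M. Mondelli and R. Urbanke, Optimal finite-length scaling for Reed–Muller codes on the BEC, arXiv:2612.22719, 2026.

[11] A. Horn, A characterization of unions of linearly independent sets, *J. London Math. Soc.* 30, 1955: 494–496.

[12] S. Kudekar, S. Kumar, M. Mondelli, H.D. Pfister, E. Şaşoğlu and R. Urbanke, Reed–Muller codes achieve capacity on erasure channels, *IEEE Trans. Information Theory* 63, 2017: 4298–4316.

[13] C. Lecouvey, Plünnecke and Kneser type theorems for dimension estimates, *Combinatorica* 34, 2014: 331–358.

[14] M. Minsky and S. Papert, *Perceptrons*, MIT Press, Cambridge, MA, 1969.

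[15] Z. Nie and A.Y. Wang, Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry, *J. Combinatorial Theory A* 134, 2015: 196–220.

[16] R. O'Donnell and R.A. Servedio, Extremal properties of polynomial threshold functions, *J. Computer and System Sciences* 74, 2008: 298–312.

[17] G. Petridis, New proofs of Plünnecke-type estimates for product sets in groups, *Combinatorica* 32, 2012: 721–733.

[18] G. Reeves and H.D. Pfister, Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity, *IEEE Trans. Information Theory* 70, 2024: 920–949.

[19] B. Rhoades, Increasing subsequences, matrix loci and Viennot shadows, *Forum of Mathematics, Sigma* 12, 2024.

[20] C. Wang and A.C. Williams, The threshold order of a Boolean function, *Discrete Applied Mathematics* 31, 1991: 51–69.

[21] R.O. Winder, Partitions of $N$-space by hyperplanes, *SIAM J. Applied Mathematics* 14, 1966: 811–818.

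[22] T. Zaslavsky, Facing up to arrangements: face-count formulas for partitions of space by hyperplanes, *Memoirs Amer. Math. Soc.* 154, 1975.
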